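\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\runtitle}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\ff}{\textsc{FirstFit}\xspace}
\newcommand{\FF}{\mathtt{FF}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}

\title{A Tight Bound for the \ff Algorithm\\ on Open and Closed Unit Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\ff is the simplest algorithm for online interval coloring. On closed unit intervals it uses $2\omega-1$ colors in the worst case, where $\omega$ is the optimal number of colors (Chrobak and \'Slusarek, 1988; Epstein and Levy, 2005). When open and closed unit intervals may occur together, $2\omega$ colors can be forced (Bir\'o and Curbelo, 2022). Krekelberg and Liu (2025) gave an upper bound of $\lceil\frac73\omega\rceil-2$ for this setting and asked for the tight bound.

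We prove that \ff uses at most $2\omega$ colors on open and closed unit intervals with arbitrary endpoints, which is tight for every $\omega\ge2$. The proof studies the intervals that meet every color class. It shows that, if more than $2\omega$ colors are used, then two of these intervals share exactly one point. We also show that the bound $2\omega$ fails once half-open unit intervals are allowed as well. In that larger model, the competitive ratio of \ff is exactly $\frac{17}{8}$ for integral endpoints, and it lies between $\frac{17}{8}$ and $\frac{11}{5}$ for arbitrary endpoints.
\end{abstract}

\section{Introduction}

This paper is about \emph{online coloring of open and closed unit intervals}. Intervals of the form $(x,x+1)$ or $[x,x+1]$ arrive one at a time. Each must receive a permanent color on arrival, and intersecting intervals must receive different colors. The \ff algorithm always takes the smallest positive integer that is allowed. We compare the number of colors it uses with the number $\omega$ used by an optimal offline coloring.

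The behavior of \ff is completely understood on closed unit intervals, where its competitive ratio is $2$~\cite{CS,EL}. On intervals of arbitrary lengths the ratio is at least $5$~\cite{KST}. The difference comes from nested intervals, and mixing open with closed unit intervals is the mildest way to allow nesting. Even this lets a closed interval have $3\omega-3$ neighbors instead of $2\omega-2$. The question is whether an adversary can turn these additional neighbors into a larger competitive ratio. We show that it cannot, but that it can if half-open intervals are also available.

\paragraph*{Related work}
For intervals of arbitrary lengths, the best deterministic online guarantee is $3\omega-2$ colors, by Kierstead and Trotter~\cite{KT}. Chybowska-Sok\'o\l{} et al.~\cite{CGJMP} and Curbelo~\cite{Cur} studied lengths restricted to a range $[1,\sigma]$. The intersection graphs of open and closed unit intervals were studied by Rautenbach and Szwarcfiter~\cite{RS}. Allowing half-open intervals too gives the \emph{mixed unit interval graphs}, characterized by Joos~\cite{Joos} and by Shuchat et al.~\cite{SSTW}.

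\runtitle{\ff.}
For arbitrary lengths, the lower bound of $5$ on the ratio is due to Kierstead, Smith and Trotter~\cite{KST}. The column construction of Pemmaraju et al.~\cite{PRV} gives an upper bound of $10$. It was refined to $8$~\cite{NS} and, in a recent preprint, to $3+2\sqrt2$~\cite{FM}. For closed unit intervals, the worst case is exactly $2\omega-1$ colors~\cite{CS,EL}.

For open and closed unit intervals, Bir\'o and Curbelo showed that $2\omega$ colors can be forced (as reported in~\cite[Section~1]{KL}). The work closest to ours is by Krekelberg and Liu~\cite{KL}. They proved the upper bound $2\omega$ for integral endpoints, gave the bound $\lceil\frac73\omega\rceil-2$ for arbitrary endpoints, and left the tight bound open.\footnote{For $\omega\in\{2,3\}$, the expression $\lceil\frac73\omega\rceil-2$ is smaller than the $2\omega$ colors forced by Lemma~\ref{lem:lower}, so these two values have to be excluded from that bound. Our proofs do not use the results of~\cite{KL}.}

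\runtitle{\ff and counting.}
The classical analysis for closed unit intervals observes that all neighbors of an interval pass through one of two points~\cite{CS,EL}. Krekelberg and Liu~\cite{KL} added the idea of a \emph{pivot}. They choose the highest-colored interval among certain neighbors of the interval under study, and count the neighbors of the pivot instead. We use both ideas.

\paragraph*{Our contribution}
Our main result answers the question of Krekelberg and Liu.

\begin{theorem}\label{thm:main}
On every sequence of open and closed unit intervals with arbitrary endpoints, \ff uses at most $2\omega$ colors. This bound is attained for every $\omega\ge2$.
\end{theorem}

The new part is the upper bound. It is smaller than $\lceil\frac73\omega\rceil-2$ for every $\omega\ge7$, and it shows that the competitive ratio is exactly $2$.

The main tool is a structural property of \ff (Lemma~\ref{lem:touch}). Call an interval \emph{full} if it meets every color class. We show that if more than $2\omega$ colors are used, then two full intervals touch in a single point. To prove this, we pick a pivot for a \emph{pair} of full intervals and show that the pivot is full again.

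This property also holds for \emph{mixed} unit intervals, each of which may be open, closed or half-open. In that model \ff can be forced beyond $2\omega$ colors, and for integral endpoints we determine its ratio.

\begin{theorem}\label{thm:integral}
On every sequence of mixed unit intervals with integral endpoints, \ff uses at most $\lfloor\frac{17}{8}\omega\rfloor$ colors. This bound is attained for every $\omega\ge2$ with $\omega\not\equiv1\pmod 8$.
\end{theorem}

For arbitrary endpoints, the ratio stays below $\frac73$ even in the mixed model. We do not know whether the following bound is tight.

\begin{theorem}\label{thm:mixed}
On every sequence of mixed unit intervals with arbitrary endpoints, \ff uses at most $(11\omega-1)/5$ colors.
\end{theorem}

\paragraph*{Paper organization}
Section~\ref{sec:prelim} sets up the notation and proves two counting lemmas. Section~\ref{sec:lower} gives one construction that yields the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:integral}. Section~\ref{sec:main} proves the structural property and Theorem~\ref{thm:main}. Section~\ref{sec:mixed} proves Theorems~\ref{thm:integral} and~\ref{thm:mixed}, and Section~\ref{sec:conclusion} lists the remaining questions.

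\section{Preliminaries, key lemmas, and the framework}\label{sec:prelim}

A \emph{unit interval at position $x$} is one of $[x,x+1]$, $(x,x+1)$, $[x,x+1)$ and $(x,x+1]$. It is \emph{left-closed} if it contains $x$, and \emph{left-open} otherwise. It is \emph{right-closed} if it contains $x+1$, and \emph{right-open} otherwise. Two unit intervals at positions $x\le y$ intersect if and only if either $y<x+1$, or $y=x+1$ and both contain the point $x+1$.

An \emph{instance} is a finite nonempty sequence of unit intervals. All four types are allowed unless we say otherwise. In the analysis, ``interval'' means a member of the instance, and repeated copies are counted separately. Interval graphs are perfect, and pairwise intersecting intervals have a common point~\cite{Gol}. Hence the optimal number of colors $\omega$ equals the largest number of intervals that contain a common point. We write
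\begin{align*}
\ell(x)&=\text{the number of left-closed intervals at position }x,\\
r(x)&=\text{the number of right-closed intervals at position }x.
\end{align*}
Reflecting the real line exchanges left and right, and changes neither the intersections nor the colors. We often use this symmetry.

\runtitle{\ff algorithm and full intervals.}
The color $\FF(I)$ is the smallest positive integer not used on an earlier interval that intersects $I$. Let $K$ be the largest color used. From now on, a \emph{color} is an element of $\{1,\dots,K\}$.

\begin{definition}
An interval $I$ \emph{sees} a color $k$ if some interval of color $k$, possibly $I$ itself, intersects $I$. Otherwise $I$ \emph{misses} $k$. Let $S(I)$ be the set of colors that $I$ sees. The interval $I$ is \emph{full} if it sees all $K$ colors.
\end{definition}

The definition refers to the final coloring, so $I$ may see a color on an interval that arrives later. Full intervals are the b-vertices of the b-coloring literature~\cite{IM}. Apart from properness, our upper bounds use only the following property of \ff.

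\begin{observation}\label{obs:ff}
Every color that an interval $I$ misses is larger than $\FF(I)$. In particular, every interval of color $K$ is full.
\end{observation}

\runtitle{Counting at two points.}
Fix $\varepsilon>0$ smaller than the distance between any two distinct endpoints in the instance. For an endpoint $p$, let $p^+=p+\varepsilon$ and $p^-=p-\varepsilon$. An interval at position $y$ contains $p^+$ if and only if $p-1<y\le p$. It contains $p^-$ if and only if $p-1\le y<p$.

\begin{observation}\label{obs:points}
Let $I$ be an interval at position $x$, and let $V$ be an interval that intersects $I$.
\begin{enumerate}[(a)]
\item $V$ contains $x$ or $(x+1)^-$, unless $I$ is right-closed and $V$ is left-closed at position $x+1$.
\item $V$ contains $x^+$ or $x+1$, unless $I$ is left-closed and $V$ is right-closed at position $x-1$.
\end{enumerate}
\end{observation}

\begin{proof}
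Let $v$ be the position of $V$. If $v<x$, then $V$ contains $x$ because it intersects $I$. If $x\le v<x+1$, then $V$ contains $(x+1)^-$. Otherwise $v=x+1$, and both intervals contain $x+1$. This proves (a), and (b) follows by reflection.
\end{proof}

The next lemma is the classical neighborhood count, with the intervals that contain both points subtracted.

\begin{lemma}[Two-point bound]\label{lem:two}
Let $I$ be an interval at position $x$.
\begin{enumerate}[(a)]
\item $|S(I)|\le2\omega-\ell(x)+\ell(x+1)$. If $I$ is right-open, then $|S(I)|\le2\omega-\ell(x)$.
\item $|S(I)|\le2\omega-r(x)+r(x-1)$. If $I$ is left-open, then $|S(I)|\le2\omega-r(x)$.
\end{enumerate}
In particular, if $K>2\omega$, then every full interval is closed.
\end{lemma}

\begin{proof}
Each of the points $x$ and $(x+1)^-$ lies in at most $\omega$ intervals, and the $\ell(x)$ left-closed intervals at position $x$ contain both. So at most $2\omega-\ell(x)$ intervals contain at least one of the two points. Observation~\ref{obs:points}(a) now gives (a), and (b) follows by reflection.
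\end{proof}

\runtitle{Boundary colors.}
If $K>2\omega$, then a full interval must see some colors only through intervals that touch it at an endpoint.

\begin{definition}
Let $I=[x,x+1]$ be full. Let $R(I)$ be the set of colors that appear on no interval containing $x$ or $(x+1)^-$. Let $L(I)$ be the set of colors that appear on no interval containing $x^+$ or $x+1$.
\end{definition}

\begin{lemma}[Boundary colors]\label{lem:boundary}
Suppose that $K=2\omega+e$ with $e\ge1$, and let $I=[x,x+1]$ be full.
\begin{enumerate}[(a)]
\item $|R(I)|\ge\ell(x)+e$. Each color in $R(I)$ appears on a left-closed interval at position $x+1$. Each right-open interval at position $x$ has a color smaller than $\min R(I)$.
\item $|L(I)|\ge r(x)+e$. Each color in $L(I)$ appears on a right-closed interval at position $x-1$. Each left-open interval at position $x$ has a color smaller than $\min L(I)$.
\end{enumerate}
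In particular,
\begin{equation}\label{eq:grow}
\ell(x+1)\ge\ell(x)+e\qquad\text{and}\qquad r(x-1)\ge r(x)+e.
\end{equation}
\end{lemma}

\begin{proof}
At most $2\omega-\ell(x)$ intervals contain $x$ or $(x+1)^-$, so $|R(I)|\ge K-2\omega+\ell(x)=\ell(x)+e$. The interval $I$ sees every color in $R(I)$. By Observation~\ref{obs:points}(a), it sees each of them on a left-closed interval at position $x+1$. By the same observation, a right-open interval at position $x$ misses the color $\min R(I)$, so its own color is smaller by Observation~\ref{obs:ff}. This proves (a), and (b) follows by reflection.
\end{proof}

\subsection*{Framework}
All three upper bounds start from the assumption $K>2\omega$. We first find two full intervals $[x,x+1]$ and $[x+1,x+2]$, and then apply~\eqref{eq:grow} to both. Without half-open intervals, the two inequalities contradict each other. With half-open intervals, we pick one more pivot among the intervals that carry boundary colors, and use it to show that many intervals contain the point $x+1$.

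\section{Warm-up: Lower bounds with integral endpoints}\label{sec:lower}

We begin with the construction, since it displays the pair of touching full intervals on which the upper bounds are based. Its skeleton is a path of four cliques, each with its own supply of low colors. This is a familiar device in lower bounds for interval coloring (see, e.g., \cite{Cur}). The case $e=0$ recovers the bound of Bir\'o and Curbelo. The additional $e$ colors come from the half-open intervals in Steps 5 and 6.

\begin{lemma}\label{lem:lower}
Let $\omega\ge2$ and $e\ge0$ be integers with $\omega\ge8e$ and $\omega\ne8e+1$. There is an instance with integral endpoints and optimum $\omega$ on which \ff uses $2\omega+e$ colors. If $e=0$, the instance contains only open and closed intervals.
\end{lemma}

\begin{proof}
Put $s=\omega-8e$, $t=3e+\lfloor s/2\rfloor$ and $m=\omega-t+e$. Then $t\ge1$ and
\begin{equation}\label{eq:param}
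2t+2e\le\omega\qquad\text{and}\qquad t+3e\le m\le2t.
\end{equation}
The first inequality is immediate, and it implies $m\ge t+3e$. The inequality $m\le2t$ is equivalent to $s\le3\lfloor s/2\rfloor$, which holds for every nonnegative integer $s\ne1$.

\runtitle{Release the intervals.}
The intervals arrive in the following eight steps, some of which may be empty.
\begin{center}
\begin{tabular}{c|l|c|l}
Step & Intervals & Copies of each & Colors given by \ff\\\hline
1 & $(-2,-1),\ (-1,0),\ (2,3),\ (3,4)$ & $t$ & $1,\dots,t$\\
2 & $[-2,-1],\ [3,4]$ & $m-t$ & $t+1,\dots,m$\\
3 & $[-1,0],\ [2,3]$ & $\omega-t$ & $m+1,\dots,m+\omega-t$\\
4 & $(0,1),\ (1,2)$ & $m-2e$ & $1,\dots,m-2e$\\
5 & $(0,1]$ & $e$ & $m-2e+1,\dots,m-e$\\
6 & $[1,2)$ & $e$ & $m-e+1,\dots,m$\\
7 & $[0,1]$ & $t$ & $m+\omega-t+1,\dots,m+\omega$\\
8 & $[1,2]$ & $t$ & $m+\omega+1,\dots,m+\omega+t$
\end{tabular}
\end{center}

\runtitle{Check the colors.}
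Apart from its own copies, an interval of Step 1 or Step 4 intersects no earlier interval. An interval of Step 2 meets all colors of Step 1, and an interval of Step 3 meets all colors of Steps 1 and 2. An interval of Step 5 meets all colors of Step 4, and an interval of Step 6 meets all colors of Steps 4 and 5. Finally, $[0,1]$ meets all colors of Steps 3--6, and $[1,2]$ meets all colors of Steps 3--7. In each case the only other earlier neighbors are the interval's own copies. So the last column is correct, and the largest color is $m+\omega+t=2\omega+e$.

\runtitle{Check the optimum.}
The family of intervals is symmetric about the point $1$. For $-2\le p\le1$, the number of intervals that contain $p$ is as follows.
\begin{center}
\begin{tabular}{c|ccccccc}
$p$ & $-2$ & $(-2,-1)$ & $-1$ & $(-1,0)$ & $0$ & $(0,1)$ & $1$\\\hline
Number & $m-t$ & $m$ & $\omega+m-2t$ & $\omega$ & $\omega$ & $m-e+t=\omega$ & $2t+2e$
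\end{tabular}
\end{center}
By~\eqref{eq:param}, the largest entry is $\omega$.
\end{proof}

The construction carries over to closed intervals of nearly equal lengths.

\begin{corollary}\label{cor:sigma}
For every $\sigma>1$, the competitive ratio of \ff on closed intervals with lengths in $[1,\sigma]$ is at least $\frac{17}{8}$.
\end{corollary}

\begin{proof}
Take the instance of Lemma~\ref{lem:lower} with $\omega=8e$ for any $e\ge1$, and let $0<\delta<\frac1{10}$. Move every closed end outward by $\delta$ and every open end inward by $2\delta$, and then make all intervals closed. Since the original endpoints are integral, the intersections do not change. The new lengths lie in $[1-4\delta,1+2\delta]$. For small enough $\delta$, rescaling puts them in $[1,\sigma]$.
\end{proof}

\section{General case: Open and closed intervals with arbitrary endpoints}\label{sec:main}

\subsection{Roadmap}
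We take two intersecting full intervals that are as far apart as possible. Suppose that they overlap in more than a point. As the pivot, we take the highest-colored common neighbor that does not lie between them. The pivot sees all lower colors by the \ff rule. It sees all higher colors because its choice restricts where those colors can be located. So the pivot is full, and it gives a pair that is farther apart.

\subsection{Analysis}
We prove the structural property for all four types of intervals, because Section~\ref{sec:mixed} needs it as well.

\begin{lemma}[Touching pair]\label{lem:touch}
If $K>2\omega$, then for some $x$ the instance contains full intervals $[x,x+1]$ and $[x+1,x+2]$.
\end{lemma}

\begin{proof}
A full interval exists by Observation~\ref{obs:ff}, and all full intervals are closed by Lemma~\ref{lem:two}. Choose full intervals
\[
I=[a,a+1]\quad\text{and}\quad J=[b,b+1]\qquad\text{with }a\le b\le a+1
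\]
so that $b-a$ is as large as possible. We allow $I=J$, so such a pair exists. If $b=a+1$, we are done. Suppose for a contradiction that $b<a+1$.

\runtitle{Pick a pivot $I^*$.}
Let $\W$ be the set of intervals that intersect both $I$ and $J$ and whose position lies outside $[a,b]$. The point $a+1$ lies in $I\cap J$ and is larger than $b$. Hence every left-closed interval at position $a+1$ belongs to $\W$. By Lemma~\ref{lem:boundary}(a), it follows that $\W\ne\emptyset$ and that
\begin{equation}\label{eq:RinW}
\text{every color in $R(I)$ appears on an interval of $\W$.}
\end{equation}
Let $I^*$ be an interval of the highest color in $\W$, and let $z$ be its position. Reflection exchanges the roles of $I$ and $J$ and preserves the definition of $\W$. We may therefore assume that $z>b$. Since $I^*$ intersects $I$, we have
\[
b<z\le a+1.
\]

\runtitle{Show that $I^*$ is full.}
By Observation~\ref{obs:ff}, it suffices to show that $I^*$ sees every color $k>\FF(I^*)$. Since $J$ is full, some interval $V$ of color $k$ intersects $J$. Let $v\le b+1$ be the position of $V$. By the choice of the pivot, $V\notin\W$.

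If $v<a$, then $V$ starts to the left of $J$ and intersects $J$, so it contains the point $b$. As $b\in I$, this would give $V\in\W$. Hence $a\le v\le b+1$, and so
\[
-1\le v-z<1.
\]

\emph{Case (1): $v-z>-1$.} The positions of $V$ and $I^*$ differ by less than $1$, so the two intervals intersect.

\emph{Case (2): $v-z=-1$.} Then $v=a$ and $z=a+1$. The pivot contains the point $a+1$, because it intersects $I$. By~\eqref{eq:RinW}, we have $k>\FF(I^*)\ge\min R(I)$. Lemma~\ref{lem:boundary}(a) then shows that $V$ is not right-open. So $V$ also contains $a+1$, and the two intervals intersect.

\smallskip
In both cases $I^*$ sees $k$. Thus $I^*$ is full, and therefore closed. Since $b-a<z-a\le1$, the pair $I,I^*$ contradicts the choice of $I,J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If every interval is open or closed, then $\ell(y)=r(y)$ for all $y$, since both count the copies of $[y,y+1]$. Suppose that $K>2\omega$, and take the full intervals $[x,x+1]$ and $[x+1,x+2]$ from Lemma~\ref{lem:touch}. Applying~\eqref{eq:grow} to the first gives $\ell(x+1)>\ell(x)$. Applying it to the second gives $r(x)>r(x+1)$. Since $\ell=r$, this is a contradiction. Hence $K\le2\omega$.

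Lemma~\ref{lem:lower} with $e=0$ shows that the bound is attained for every $\omega\ge2$.
\end{proof}

\section{Mixed case: Allowing half-open intervals}\label{sec:mixed}

The upper bounds in Theorems~\ref{thm:integral} and~\ref{thm:mixed} are both at least $2\omega$. In their proofs we may therefore assume that $K=2\omega+e$ with $e\ge1$. By Lemma~\ref{lem:touch} and a translation, we may also assume that
\[
I=[0,1]\qquad\text{and}\qquad J=[1,2]
\]
are full. The translation keeps integral endpoints integral.

\subsection{Roadmap}
Write $L=L(I)$ and $R=R(J)$, and let $h$ be the number of intervals with position strictly between $0$ and $1$. By~\eqref{eq:grow},
\begin{equation}\label{eq:pair}
\ell(1)\ge\ell(0)+e\qquad\text{and}\qquad r(0)\ge r(1)+e.
\end{equation}
Counting the intervals that contain the point $1$ gives
\begin{equation}\label{eq:load}
r(0)+h+\ell(1)\le\omega.
\end{equation}
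The reflection $p\mapsto2-p$ exchanges $I$ with $J$, $L$ with $R$, $\ell(0)$ with $r(1)$, and $\ell(1)$ with $r(0)$.

Our goal is to bound the left side of~\eqref{eq:load} from below by a multiple of $e$. The colors in $L$ all appear at position $-1$. By the Two-point bound, a suitable interval at that position misses many colors. We show that each missed color appears on an interval containing the point $1$.

\subsection{Analysis}
Let $\B$ be the set of intervals that contain the point $1$ and have a positive position, so $|\B|=h+\ell(1)$. By Lemma~\ref{lem:boundary}(a) applied to $J$, every interval at position $1$ with color at least $\min R$ is right-closed. Hence
\begin{equation}\label{eq:few}
\text{at most $h+r(1)$ intervals of $\B$ have a color larger than $\min R$.}
\end{equation}

\begin{lemma}\label{lem:many}
At least one of the following holds.
\begin{enumerate}[(i)]
\item At least $2e+r(0)$ intervals of $\B$ have a color larger than $\min L$.
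\item At least $2e+r(0)-\ell(0)$ intervals of $\B$ have a color larger than $\max L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\X$ be the set of right-closed intervals at position $-1$ whose color is in $L$. By Lemma~\ref{lem:boundary}(b), every color in $L$ appears in $\X$, and $|\X|\ge r(0)+e$.

\runtitle{Locate the missed colors.}
Let $I^*\in\X$, and let $k$ be a color that $I^*$ misses. Then $k>\FF(I^*)\ge\min L$. Since $I$ is full, some interval $V$ of color $k$ intersects $I$. The interval $V$ does not contain $0$, because $I^*$ does. So the position of $V$ is not negative. If the position were $0$, then $V$ would be left-open, and Lemma~\ref{lem:boundary}(b) would give $k<\min L$. Thus $V$ has a positive position. As it intersects $I$, it contains $1$, and so $V\in\B$.

Consequently, at least $K-|S(I^*)|$ intervals of $\B$ have a color larger than $\FF(I^*)$.

\runtitle{Pick a pivot $I^*$.}

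\emph{Case (1): some interval of $\X$ is left-open.} Let $I^*$ be such an interval. By Lemma~\ref{lem:two}(b),
\[
K-|S(I^*)|\ge e+r(-1)\ge e+|\X|\ge2e+r(0).
\]
Since $\FF(I^*)\ge\min L$, this gives (i).

\emph{Case (2): all intervals of $\X$ are closed.} Then $\ell(-1)\ge|\X|$. Let $I^*\in\X$ have the color $\max L$. By Lemma~\ref{lem:two}(a),
\[
K-|S(I^*)|\ge e+\ell(-1)-\ell(0)\ge2e+r(0)-\ell(0),
\]
which gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integral}]
All endpoints are integral, so $h=0$.

We first show that $L\cap R\ne\emptyset$. For this claim we may assume by reflection that $\min R\le\min L$. Let $k\in L\setminus R$. Since $k\notin R$, some interval $V$ of color $k$ contains $1$ or $2^-$. Since $k\in L$, the interval $V$ does not contain $1$. So it contains $2^-$, and by integrality its position is $1$. As $k\ge\min R$, it is right-closed. Therefore, by~\eqref{eq:pair} and Lemma~\ref{lem:boundary}(b),
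\[
|L\setminus R|\le r(1)<r(0)<|L|,
\]
which proves the claim. In particular, $\max L\ge\min R$ and $\max R\ge\min L$.

Now apply Lemma~\ref{lem:many}. If (i) holds, then $\ell(1)=|\B|\ge r(0)+2e$. If (ii) holds, then~\eqref{eq:few} and $\max L\ge\min R$ give $r(1)\ge2e+r(0)-\ell(0)$. By~\eqref{eq:pair}, this implies $\ell(0)\ge3e$ and then $\ell(1)\ge4e$. Together with the reflected argument, we obtain
\[
\ell(1)\ge\min\{4e,\ r(0)+2e\}\qquad\text{and}\qquad r(0)\ge\min\{4e,\ \ell(1)+2e\}.
\]
So $\mu=\min\{\ell(1),r(0)\}$ satisfies $\mu\ge\min\{4e,\mu+2e\}$, which forces $\mu\ge4e$. By~\eqref{eq:load}, we have $8e\le\omega$. Hence $K\le2\omega+\lfloor\omega/8\rfloor=\lfloor\frac{17}{8}\omega\rfloor$.

For $\omega\ge2$ with $\omega\not\equiv1\pmod8$, Lemma~\ref{lem:lower} with $e=\lfloor\omega/8\rfloor$ shows that the bound is attained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
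By reflection, assume that $\min R\le\min L$. In both alternatives of Lemma~\ref{lem:many}, at least $2e+r(0)-\ell(0)$ intervals of $\B$ then have a color larger than $\min R$. By~\eqref{eq:few},
\[
h+r(1)\ge2e+r(0)-\ell(0).
\]
By~\eqref{eq:pair}, this implies $h+\ell(0)\ge3e$ and then $h+\ell(1)\ge4e$. Moreover, $r(1)\ge1$ because of $J$, so $r(0)\ge e+1$. Now~\eqref{eq:load} gives $5e+1\le\omega$. Hence $K=2\omega+e\le(11\omega-1)/5$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For every $\omega\ge2$, the worst case of \ff on open and closed unit intervals is exactly $2\omega$ colors, one more than on closed unit intervals alone. If half-open intervals are also allowed, the competitive ratio is exactly $\frac{17}{8}$ for integral endpoints. For arbitrary endpoints it lies between $\frac{17}{8}$ and $\frac{11}{5}$, and we leave its exact value open.

Theorem~\ref{thm:main} and Corollary~\ref{cor:sigma} also show that the open/closed model is strictly easier for \ff than lengths in $[1,\sigma]$, however close $\sigma>1$ is to $1$. A natural next question is to find the limit of the competitive ratio of \ff as $\sigma$ decreases to $1$.

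\begin{thebibliography}{99}

\bibitem{CS} M.~Chrobak and M.~\'Slusarek. On some packing problem related to dynamic storage allocation. \emph{RAIRO Inform. Th\'eor. Appl.}, 22(4):487--499, 1988.

\bibitem{CGJMP} J.~Chybowska-Sok\'o\l, G.~Gutowski, K.~Junosza-Szaniawski, P.~Mikos, and A.~Polak. Online coloring of short intervals. \emph{European J. Combin.}, 118:103919, 2024.

\bibitem{Cur} I.~R. Curbelo. Online coloring of short interval graphs and two-count interval graphs. arXiv:2412.17193.

\bibitem{EL} L.~Epstein and M.~Levy. Online interval coloring and variants. In \emph{ICALP 2005}, LNCS 3580, pages 602--613, 2005.

\bibitem{FM} S.~Faghfoor Maghrebi. First-Fit uses fewer than $(3+2\sqrt2)\omega$ colors on nonempty interval graphs. arXiv:2612.35875, 2026.

\bibitem{Gol} M.~C. Golumbic. \emph{Algorithmic Graph Theory and Perfect Graphs}. Academic Press, 1980.

\bibitem{IM} R.~W. Irving and D.~F. Manlove. The b-chromatic number of a graph. \emph{Discrete Appl. Math.}, 91:127--141, 1999.

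\bibitem{Joos} F.~Joos. A characterization of mixed unit interval graphs. arXiv:1312.0729, 2013.

\bibitem{KST} H.~A. Kierstead, D.~A. Smith, and W.~T. Trotter. First-fit coloring on interval graphs has performance ratio at least 5. \emph{European J. Combin.}, 51:236--254, 2016.

\bibitem{KT} H.~A. Kierstead and W.~T. Trotter. An extremal problem in recursive combinatorics. \emph{Congr. Numer.}, 33:143--153, 1981.

\bibitem{KL} B.~Krekelberg and A.~H.-H. Liu. On the FirstFit algorithm for online unit-interval coloring. arXiv:2502.06558, 2025.

\bibitem{NS} N.~S. Narayanaswamy and R.~Subhash Babu. A note on first-fit coloring of interval graphs. \emph{Order}, 25(1):49--53, 2008.

\bibitem{PRV} S.~V. Pemmaraju, R.~Raman, and K.~Varadarajan. Buffer minimization using max-coloring. In \emph{SODA 2004}, pages 562--571, 2004.

\bibitem{RS} D.~Rautenbach and J.~L. Szwarcfiter. Unit interval graphs of open and closed intervals. \emph{J. Graph Theory}, 72(4):418--429, 2013.

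\bibitem{SSTW} A.~Shuchat, R.~Shull, A.~N. Trenk, and L.~C. West. Unit mixed interval graphs. arXiv:1405.4247, 2014.

\end{thebibliography}

\end{document}
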